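# The Gaussian Correction to the Mean-Field Free Energy and Efficient Estimation in Tensor Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field approximation gives the log-partition function of a weakly interacting system of $N$ spins up to $o(N)$. This is too coarse to decide whether the inverse temperature can be estimated. We compute the error of the approximation up to a factor $1+o(1)$, for every polynomial Hamiltonian of fixed order with bounded weighted degrees, vanishing weighted co-degrees and a stable mean-field maximizer. The error is a Gaussian log-determinant plus half the variance of the terms of order at least three. No density, randomness, expansion or sign condition is needed, and metastable states are allowed. For the $p$-tensor Ising model with $p\ge3$, this locates the estimation threshold on every hypergraph whose co-degrees are negligible compared with its maximum degree. Below the threshold the log-partition function is asymptotically quadratic, and consistent estimation is possible exactly when the Frobenius norm of the tensor diverges. In that case the maximum pseudo-likelihood estimate is asymptotically normal and efficient. On all regular hypergraphs with negligible co-degrees, the threshold is that of the Curie–Weiss model, and the estimate is also efficient above it.

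## 1. Introduction

Let $\mathbb P_0$ be the uniform measure on $\{-1,1\}^N$, and let $J_N$ be a symmetric $p$-tensor that vanishes whenever two indices coincide. The $p$-tensor Ising model is
$$
\frac{d\mathbb P_\beta}{d\mathbb P_0}(x)=e^{\beta H_N(x)-F_N(\beta)},\qquad H_N(x)=\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.
$$
We want to estimate $\beta\ge 0$ from one sample $X$. Since $F_N$ is intractable, the usual choice is Besag's maximum pseudo-likelihood (MPL) estimate $\hat\beta_N$ [5, 8].

Mukherjee, Son and Bhattacharya [23] proved that $\hat\beta_N$ is $\sqrt N$-consistent when $F_N(\beta)=\Omega(N)$ and a local interaction matrix is bounded. For dense hypergraph block models they found a threshold below which no estimator is consistent. For the complete hypergraph they showed that $\hat\beta_N$ is efficient above this threshold. It is natural to ask where the threshold lies for a general hypergraph, what happens below it, and whether efficiency depends on the symmetry of the complete hypergraph.

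The obstacle is identified in [23]. One needs $F_N$ itself, whereas mean-field theory describes $F_N/N$, and the Gaussian comparison used for $p=2$ is unavailable for $p\ge 3$. Their substitute is a count of configurations with given block magnetizations, which needs the block structure.

We remove this obstacle by computing the first correction to the mean-field approximation for general polynomial Hamiltonians (Theorem 2.2). For $p\ge3$ it gives
$$
F_N(\beta)=(1+o(1))\,\tfrac12\beta^2\operatorname{Var}_0(H_N)
$$
for every $\beta$ below the mean-field threshold. Thus the leading term shows no sign of the approaching transition. This is special to tensors: for $p=2$ the answer depends on the whole spectrum of the matrix. We deduce the estimation threshold (Theorem 2.3), the efficiency of $\hat\beta_N$ below it (Theorem 2.5), and its efficiency above the threshold on regular hypergraphs (Theorem 2.6).

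### 1.1. Related Work

Upper bounds on the mean-field error appear in [3, 4, 9, 15, 16] and, for cubic tensors, in [22]. Bounds in terms of the squared Frobenius norm of the Hessian are known for Ising models on nearly regular graphs [14] and for strongly log-concave measures [18]. The two-sided moment estimates for chaoses, begun in low orders in [1] and completed by Meller [19], hold up to constants depending on $p$. They therefore do not locate a threshold or give an asymptotic constant. The determinant in Theorem 2.2 is familiar from formal high-density expansions in physics [7].

For $p=2$, the link between $F_N$ and the rate of the MPL estimate is developed in [6, 12], and local minimax theory on subcritical inhomogeneous random graphs in [21]. Deb [13] proves studentized central limit theorems on the $\sqrt N$ scale, including for tensors, and proves efficiency on approximately regular graphs.

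Our proof reveals a random set of spins. This pinning device comes from [20, 25] and was applied to free energies and tail probabilities in [16, 17]. The terms in our moment expansion parallel the partition norms of [1, 19]; see [2] for an entropy proof of the Gaussian moment bound. The use of Stein's method for conditionally centered sums goes back to [11].

## 2. Statements of the Main Results

### 2.1. The Correction to the Mean-Field Approximation

Every function on $\{-1,1\}^N$ is a multilinear polynomial $f(x)=\sum_S f_Sx_S$, where $x_S=\prod_{i\in S}x_i$. We use this form to extend $f$ to $[-1,1]^N$ and to define the derivatives $\partial_Sf$. The weighted degree, weighted co-degree and coefficient norm of $f$ are
$$
\Delta(f)=\max_i\sum_{S\ni i}|f_S|,\qquad \delta(f)=\max_{i\ne j}\sum_{S\supseteq\{i,j\}}|f_S|,\qquad \|f\|^2=\sum_{S\neq\emptyset}f_S^2 .
$$
To avoid confusion, the algebraic degree of a polynomial is called its *order*. For vectors and matrices, $\|\cdot\|$ denotes the Euclidean and operator norm respectively.

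Let $I(t)=\frac12\{(1+t)\log(1+t)+(1-t)\log(1-t)\}$ and $I(x)=\sum_iI(x_i)$. The mean-field approximation to $\log\mathbb E_0e^f$ is
$$\Phi(f)=\max_{x\in[-1,1]^N}\{f(x)-I(x)\}.$$

**Definition 2.1.** A point $z$ is a *$c$-stable maximizer* for $f$ if
$$f(x)-I(x)\le f(z)-I(z)-c\|x-z\|^2\quad\text{for all }x\in[-1,1]^N .$$

Given a maximizer $z$, put
$$
g_S=\partial_Sf(z)\prod_{i\in S}(1-z_i^2)^{1/2}\quad(|S|\ge2),\qquad \sigma^2=\sum_{|S|\ge2}g_S^2. \tag{2.1}
$$
Let $A$ be the symmetric matrix with zero diagonal and entries $A_{ij}=g_{\{i,j\}}$.

**Theorem 2.2.** *For every $p\ge2$ and $\Delta,c,\varepsilon>0$ there is $\delta_0>0$ such that the following holds for all $N$. If $f$ has order at most $p$, $\Delta(f)\le\Delta$, $\delta(f)\le\delta_0$, and $z$ is a $c$-stable maximizer for $f$, then*
$$
\Big|\log\mathbb E_0e^{f}-\Phi(f)+\frac12\log\det(\mathrm{Id}-A)-\frac12\sum_{|S|\ge3}g_S^2\Big|\le\varepsilon\sigma^2. \tag{2.2}
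$$

The matrix $A$ has trace zero, and its spectrum lies in a fixed compact subset of $(-\infty,1)$. The two correction terms therefore add up to $\Theta(\sigma^2)$, and (2.2) determines the mean-field error up to a factor $1+o(1)$. Here $\sigma$ may vanish, stay bounded or diverge, and $\delta(f)$ may tend to zero arbitrarily slowly. The function $f-I$ may have other local maxima. For $f=\beta H_N$, the matrix $A$ is a rescaling of the local interaction matrix of [23], evaluated at $z$.

### 2.2. Applications

#### 2.2.1. The Estimation Threshold on General Hypergraphs

We assume that
$$
p\ge3,\qquad \Delta(H_N)=O(1),\qquad \delta_N:=\delta(H_N)\to0. \tag{2.3}
$$
For an unweighted hypergraph normalized by its maximum degree, this says that the maximum co-degree is negligible compared with the maximum degree. Define
$$
\sigma_N^2=\operatorname{Var}_0(H_N)=p!\,\|J_N\|_F^2,\qquad \beta_N^*=\sup\{\beta\ge0:\beta H_N\le I\text{ on }[-1,1]^N\}.
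$$
Since $|H_N(x)|\le\Delta(H_N)\|x\|^2/2\le \Delta(H_N)I(x)$, the numbers $\beta_N^*$ are bounded away from zero. Passing to a subsequence if needed, we assume $\beta_N^*\to\beta^*\in(0,\infty]$.

**Theorem 2.3.** *Assume (2.3).*

1. *If $0<\beta<\beta^*$, then $F_N(\beta)=(1+o(1))\beta^2\sigma_N^2/2$. If $\sigma_N\not\to\infty$, no sequence of estimators is consistent at two distinct points of $[0,\beta^*)$.*
2. *If $\beta>\beta^*$, then $F_N(\beta)=\Omega(1/\delta_N)$ and $\hat\beta_N-\beta=O_P(F_N(\beta)^{-1/2})$. In particular $\hat\beta_N$ is consistent.*

Suppose the entries of $J_N$ are $O(N^{1-p})$. Then $\sigma_N^2=O(N^{2-p})$ and $\delta_N=O(1/N)$. Below $\beta^*$ we get $\mathrm{KL}(\mathbb P_0\|\mathbb P_\beta)=F_N(\beta)\to0$, and above $\beta^*$ the MPL estimate is $\sqrt N$-consistent. So the transition found in [23] for block models occurs on every dense hypergraph.

#### 2.2.2. Exponential Random Graphs

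The next example uses both correction terms.

**Example 2.4.** Let $Z_n=\sum_G\exp\{hE(G)+\gamma T(G)/(n-2)\}$, where $\gamma\ge0$, the sum is over graphs on $n$ labelled vertices, and $E$ and $T$ count edges and triangles. Suppose that
$$\ell(t)=ht+\gamma t^3/3-t\log t-(1-t)\log(1-t)$$
has a unique maximizer $u$, and that $\ell''(u)<0$. By the AM–GM inequality on each triangle, the constant edge probability $u$ is a stable maximizer.

With $\lambda=\gamma u^2(1-u)$, the matrix $A$ is $\lambda/(n-2)$ times the adjacency matrix of the line graph of $K_n$. That adjacency matrix has eigenvalues $2n-4$, $n-4$ and $-2$, with multiplicities $1$, $n-1$ and $n(n-3)/2$. Hence
$$
\log Z_n=\binom n2\ell(u)+n\Big\{\frac{\gamma^2u^3(1-u)^3}{12}-\frac{\lambda+\log(1-\lambda)}2\Big\}+o(n).
$$
The leading term is due to Chatterjee and Diaconis [10].

### 2.3. Precise Fluctuations and Efficiency

We call $\hat\beta_N$ *efficient on an open interval, with information $\mathcal I_N(\beta)$*, if two statements hold on every compact subinterval $[\beta_1,\beta_2]$ with $\beta_1<\beta_2$. First, $\sqrt{\mathcal I_N(\beta)}(\hat\beta_N-\beta)$ converges in law to $Z\sim N(0,1)$, uniformly in $\beta$. Second, every sequence of estimators $T_N$ satisfies
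$$
\liminf_{N\to\infty}\sup_{\beta\in[\beta_1,\beta_2]}\mathbb E_\beta\, w\big(\sqrt{\mathcal I_N(\beta)}\,(T_N-\beta)\big)\ge\mathbb E\,w(Z) \tag{2.4}
$$
for every bounded, continuous, even loss $w$ that is nondecreasing on $[0,\infty)$. By the first statement, $\hat\beta_N$ attains equality in (2.4).

**Theorem 2.5.** *Assume (2.3) and $\sigma_N\to\infty$. Then $\hat\beta_N$ is efficient on $(0,\beta^*)$, with information $\sigma_N^2$.*

Thus estimation below the threshold is possible if and only if $\sigma_N\to\infty$. In that case $\hat\beta_N\pm1.96/\sigma_N$ is an asymptotic 95% confidence interval. Since $\sigma_N^2\le N\Delta(H_N)\delta_N$, the optimal rate is slower than $\sqrt N$.

Now let $\ell_\beta(t)=\beta t^p-I(t)$ and $\beta^*_{\mathrm{CW}}(p)=\sup\{\beta:\ell_\beta\le0\text{ on }[0,1]\}$. For $\beta>\beta^*_{\mathrm{CW}}(p)$, let $m=m(\beta)$ be the maximizer of $\ell_\beta$ on $[0,1]$.

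**Theorem 2.6.** *Let $p\ge3$ and $H_N(x)=\frac pd\sum_ex_e$, where the sum is over the edges of a $d$-regular $p$-uniform hypergraph with maximum co-degree $o(d)$. Then $\beta_N^*=\beta^*_{\mathrm{CW}}(p)$, and the following hold.*

1. *On $(0,\beta^*_{\mathrm{CW}}(p))$, consistent estimation is possible if and only if $d=o(N)$. In that case $\hat\beta_N$ is efficient, with information $pN/d$.*
2. *On $(\beta^*_{\mathrm{CW}}(p),\infty)$, $\hat\beta_N$ is efficient, with information $Np^2m^{2p-2}/(-\ell_\beta''(m))$.*

No connectivity or expansion is assumed. Estimation below the threshold already fails at $d\asymp N$, for instance on Steiner triple systems, although $d$ can be of order $N^{p-1}$.

We do not treat $\beta=\beta^*$, the correction in the presence of several global maximizers, or efficiency above the threshold on irregular hypergraphs.

### 2.4. Organization

Section 3 proves Theorem 2.2, apart from its main estimate, which is proved in Section 4. Section 5 proves Theorem 2.3, and Section 6 proves Theorems 2.5 and 2.6.

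## 3. Proof of Theorem 2.2

It suffices to take a sequence of polynomials with $p,\Delta,c$ fixed, $\sigma>0$ and $\delta(f)\to0$, and to show that the left side of (2.2) is $o(\sigma^2)$. Asymptotic notation refers to this sequence, along which $N$ is arbitrary.

We first center the model at $z$. Since $I'$ is infinite at $\pm1$, the point $z$ is interior and $z_i=\tanh\partial_if(z)$. In particular $|z_i|\le\tanh\Delta$. Let $\pi$ be the product measure with mean $z$, and put
$$Y_i=\frac{X_i-z_i}{\sqrt{1-z_i^2}},\qquad g(y)=\sum_{|S|\ge2}g_Sy_S,\qquad K=e^\Delta .$$
The two values of $Y_i$ have opposite signs and absolute values in $[1/K,K]$. Also $Y_i^2=1+\gamma_iY_i$ with $\gamma_i=O(1)$. The monomials $Y_S$ are orthonormal under $\pi$. In Sections 3 and 4, coefficients and derivatives of polynomials other than $f$ refer to the variables $Y$.

Since $\log(d\pi/d\mathbb P_0)=I(z)+\nabla f(z)\cdot(X-z)$, we have
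$$
\log\mathbb E_0e^f=\Phi(f)+G,\qquad G:=\log\mathbb E_\pi e^{g(Y)} . \tag{3.1}
$$
Let $I_z(y)$ be the relative entropy, with respect to $\pi$, of the product measure under which $Y$ has mean $y$. Pinsker's inequality and the $\chi^2$ bound, applied in each coordinate, give
$$
\|y\|^2/(2K^2)\le I_z(y)\le\|y\|^2. \tag{3.2}
$$
If $x$ is the corresponding mean of $X$, then $g(y)-I_z(y)=f(x)-I(x)-\Phi(f)$. Therefore, with $c_0=\min\{c/K^2,1/2\}$,
$$
\Delta(g)=O(1),\qquad\delta(g)=o(1),\qquad g\le(1-c_0)I_z . \tag{3.3}
$$
Expanding at $y=0$ gives $A\preceq(1-c_0)\mathrm{Id}$. Also $\|A\|\le\Delta(g)$.

Let $P$ be the measure with density $e^{g-G}$ with respect to $\pi$. We call a sequence of multilinear polynomials $h$

- *weak* if it has bounded order, $\Delta(h)=O(1)$ and $\delta(h)=o(1)$;
- *tame* if it is weak, has no constant term, and $\|h\|=O(\sigma)$;
- *negligible* if it is tame and $\|h\|=o(\sigma)$.

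For a symmetric matrix $M$, write $q_M(y)=\sum_{i<j}M_{ij}y_iy_j$. The following is the main estimate.

**Lemma 3.1.** *Assume (3.3).*

1. *If $h$ is tame, then $\mathbb E_Ph=O(\sigma^2)$.*
2. *If $h$ is negligible, then $\mathbb E_Ph=o(\sigma^2)$ and $\mathbb E_P|h|=o(\sigma^2)+O(1)$.*
3. *Uniformly over symmetric $M$, we have $\mathbb E_Pq_M=O(\|M\|\sigma^2+\|M\|_F\,\sigma)$.*

The second lemma is algebraic. Put $\Gamma(u,v)=\sum_i\partial_iu\,\partial_iv$. Products are always reduced to multilinear form using $Y_i^2=1+\gamma_iY_i$.

**Lemma 3.2.**

1. *If $r$ is fixed and $u_1,\dots,u_r$ are weak, then $\sum_i\prod_{a=1}^r\partial_iu_a$ is weak.*
2. *Let $u,v$ be tame and homogeneous, of orders $2\le k\le l$. Then $\Gamma(u,v)-\sum_S|S|u_Sv_S$ is tame, and it is negligible if $l\ge3$.*
3. *If $u$ is tame and has no linear terms, then $\sum_i(\partial_iu)^4$ is the sum of a constant $o(\sigma^2)$ and a negligible polynomial.*

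We now deduce the theorem. Under $P$, the conditional law of $Y_i$ given the other spins is its $\pi$-law tilted by $e^{Y_i\partial_ig}$. Its conditional mean is therefore $\partial_ig+O((\partial_ig)^2)$.

Let $u$ be tame and homogeneous of order $k\ge2$, so that $ku=\sum_iY_i\partial_iu$. Conditioning in each summand gives
$$
k\,\mathbb E_Pu=\mathbb E_P\Gamma(u,g)+o(\sigma^2). \tag{3.4}
$$
Indeed, the error is at most a constant times $(\mathbb E_P\Gamma(u,u))^{1/2}(\mathbb E_P\sum_i(\partial_ig)^4)^{1/2}$, which is $O(\sigma)\,o(\sigma)$ by the two lemmas.

Let $g_k$ be the part of $g$ of order $k$. For $k\ge3$, (3.4) and the two lemmas give
$$
\mathbb E_Pg_k=\|g_k\|^2+o(\sigma^2). \tag{3.5}
$$

It remains to treat $g_2=q_A$. Fix a real polynomial $r$ and set $M=Ar(A)$. The absolute row sums of $M$ are $O(1)$, its entries are uniformly $o(1)$, and $\|M\|_F=O(\sigma)$. So $q_M$ is tame. Direct expansion gives
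$$
\Gamma(q_M,g_2)=\operatorname{tr}(MA)+2q_{MA}+\sum_i(MA)_{ii}\gamma_iY_i-\sum_{i\ne j}M_{ii}A_{ij}Y_iY_j .
$$
The first sum is negligible, because $\max_i|(MA)_{ii}|=o(1)$ and $\sum_i|(MA)_{ii}|\le\|M\|_F\|A\|_F=O(\sigma^2)$. The second is negligible because $\max_i|M_{ii}|=o(1)$. By Lemma 3.2, $\Gamma(q_M,g_l)$ is negligible for $l\ge3$. Thus (3.4) becomes
$$
\mathbb E_P\,q_{M(\mathrm{Id}-A)}=\tfrac12\operatorname{tr}(MA)+o(\sigma^2).
$$

Choose $r$ within $\varepsilon$ of $t\mapsto(1-t)^{-1}$ on a fixed compact subinterval of $(-\infty,1)$ containing the spectra of all the matrices $A$. Then $M(\mathrm{Id}-A)-A$ has operator norm $O(\varepsilon)$ and Frobenius norm $O(\varepsilon\sigma)$, with constants independent of $r$. Apply Lemma 3.1(3) to this matrix. Since $\varepsilon$ is arbitrary,
$$
\mathbb E_Pg_2=\tfrac12\operatorname{tr}\big(A^2(\mathrm{Id}-A)^{-1}\big)+o(\sigma^2). \tag{3.6}
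$$

Finally, (3.3) also holds for $\theta g$, for any sequence $\theta\in(0,1]$. Apply (3.5) and (3.6) to $\theta g$ and divide by $\theta$. Uniformly in $\theta$, we get
$$
\frac{d}{d\theta}\log\mathbb E_\pi e^{\theta g}=\theta\sum_{|S|\ge3}g_S^2+\frac\theta2\operatorname{tr}\big(A^2(\mathrm{Id}-\theta A)^{-1}\big)+o(\sigma^2).
$$
Since $\operatorname{tr}A=0$, the second term is the derivative of $-\frac12\log\det(\mathrm{Id}-\theta A)$. Integrating over $[0,1]$ and using (3.1) proves the theorem. $\square$

### 3.1. Proof of Lemma 3.2

*Proof of (1).* A term in the expansion is indexed by $i$ and by sets $S_1,\dots,S_r$ containing $i$. After reduction it gives $O(1)$ monomials in the variables of $\bigcup_aS_a\setminus\{i\}$, with coefficients $O(\prod_a|(u_a)_{S_a}|)$.

If a monomial contains $Y_j$, then $j\in S_a$ for some $a$. Summing over the other sets, then over $i\in S_a$, and then over $S_a\ni j$ gives $O(1)$. Suppose it also contains $Y_{j'}$, where $j'\ne j$ and $j'\in S_b\setminus\{i\}$. Then $S_b$ contains $\{j,j'\}$ if $b=a$, and $\{i,j'\}$ if $b\neq a$. In either case the sum gains a factor $\delta(u_b)=o(1)$.

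*Proof of (2).* We have
$$
\Gamma(u,v)=\sum_{S,T}u_Sv_T\sum_{i\in S\cap T}Y_{S\triangle T}\prod_{j\in(S\cap T)\setminus\{i\}}(1+\gamma_jY_j).
$$
The constant term is $\sum_S|S|u_Sv_S$. Every other monomial has the form $Y_{S'\cup T'}$, where $S=S'\sqcup E$, $T=T'\sqcup E$, $1\le|E|\le k$ and $|E|<l$.

For each such size $j=|E|$, define matrices $U_j(S',E)=|u_{S'\sqcup E}|$ and $V_j(T',E)=|v_{T'\sqcup E}|$, with zero entries when the two sets intersect. A given monomial comes from $O(1)$ pairs $(S',T')$. Therefore
$$
\|\Gamma(u,v)\|^2\le C\sum_j\|U_jV_j^\top\|_F^2\le C\sigma^2\max_j\|V_j\|^2 .
$$
Now $\|V_j\|^2$ is at most the product of the largest row sum and the largest column sum, and both are at most $\Delta(v)$. If $l\ge3$, then $j\ge2$ or $l-j\ge2$, so one of them is at most $\delta(v)$. Together with (1), this proves (2).

*Proof of (3).* Put $\Theta=\sum_i(\partial_iu)^4$ and $s_i=\mathbb E_\pi(\partial_iu)^2=\sum_{S\ni i}u_S^2$. Then $\max_is_i\le\Delta(u)\delta(u)=o(1)$ and $\sum_is_i=O(\sigma^2)$.

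We use hypercontractivity [24, Theorem 10.21]: for a polynomial of order $k$ in independent variables whose outcomes all have probability at least $\lambda$, the $L^q$ norm is at most $C(q,k,\lambda)$ times the $L^2$ norm. It gives $\mathbb E_\pi\Theta\le C\sum_is_i^2=o(\sigma^2)$.

Let $d_{ij}=\sum_{S\supseteq\{i,j\}}|u_S|$ for $i\ne j$, and $d_{ii}=0$. This symmetric matrix has bounded row sums. Flipping spin $j$ changes $\Theta$ by at most $C\sum_id_{ij}(|\partial_iu|^3+|\partial_iu'|^3)$, where the prime denotes evaluation after the flip. A flip changes $\pi$-probabilities by a bounded factor. The Efron–Stein and Cauchy–Schwarz inequalities therefore give
$$\|\Theta\|^2=\operatorname{Var}_\pi\Theta\le C\sum_i\mathbb E_\pi(\partial_iu)^6\le C\sum_is_i^3=o(\sigma^2).$$
By (1), $\Theta$ is weak. $\square$

## 4. Proof of Lemma 3.1

We first bound the mean of a polynomial by the magnetization that appears when a few spins are revealed. We then show that this magnetization is small under $P$. If it were not, removing it would produce a measure that beats $P$ in the Gibbs variational principle.

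### 4.1. Moments and Pinning

Let $W$ be a random vector taking finitely many values in $[-K,K]^N$. Let $R$ be independent of $W$ and contain each index independently with probability $s$. Define
$$
\Lambda(s)=\sum_i\mathbb E\Big[\mathbb E\big[W_i\,\big|\,R\setminus\{i\},W_{R\setminus\{i\}}\big]^2\Big].
$$
Coupling the sets $R$ monotonically and using Jensen's inequality shows that $\Lambda$ is nondecreasing.

**Proposition 4.1.** *Let $0<s\le1/2$, and let $h$ be multilinear of order at most $p$, with no constant term. Then*
$$
|\mathbb Eh(W)|\le C\Delta(h)\Lambda(s)+C_s\Big(\|h\|\sqrt{\Lambda(s)}+\sqrt{\Delta(h)\delta(h)}\,\Lambda(s)\Big), \tag{4.1}
$$
*where $C=C(p,K)$ and $C_s=C(p,K,s)$. For symmetric $M$,*
$$
|\mathbb Eq_M(W)|\le C\big(\|M\|\Lambda(1/2)+\|M\|_F\sqrt{\Lambda(1/2)}\big). \tag{4.2}
$$

It will be essential that the first constant in (4.1) does not depend on $s$.

*Proof.* Define $t$ by $(1-t)^p=1-s$. Let $\xi^1,\dots,\xi^p$ be vectors of independent Bernoulli($t$) variables, independent of $W$ and of each other. In round $n$ we reveal the coordinates $W_i$ with $\xi_i^n=1$. Let $\mathcal F_n$ be generated by $\xi^1,\dots,\xi^n$ and the values revealed so far. With vectors multiplied coordinatewise, put
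$$
Z_n=W\prod_{j\le n}\frac{1-\xi^j}{1-t},\qquad b_n=\mathbb E[Z_n\mid\mathcal F_n].
$$
The entries of both vectors are bounded by $2K$, and
$$\mathbb E\|b_n\|^2=(1-t)^{-n}\Lambda\big(1-(1-t)^n\big)\le2\Lambda(s).$$

Call a random tensor $u$ *good* if its entries are bounded by $C_s$ and $\mathbb E\|u\|_F^2\le C_s\Lambda(s)$. The constant $C_s$ will be enlarged a bounded number of times. Write $u\equiv u'$ if $u$ and $u'$ have the same inner product with every symmetric tensor that vanishes on the diagonals.

*Claim.* Let $0\le n<p$ and $1\le k\le p$. There are good $\mathcal F_{n+1}$-measurable tensors $u_1,\dots,u_k$, where $u_j$ has order $j$ and $u_1=b_{n+1}$, such that
$$
\mathbb E[Z_n^{\otimes k}\mid\mathcal F_n]\equiv\sum_{j=1}^k\mathbb E\big[u_j\otimes Z_{n+1}^{\otimes(k-j)}\mid\mathcal F_n\big]. \tag{4.3}
$$

To prove the claim, write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$, and let $\mathcal G$ be generated by $W,\xi^1,\dots,\xi^n$. Set
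$$
\zeta=\frac{\xi^{n+1}-t}{\sqrt{t(1-t)}},\qquad\alpha=\sqrt{\frac{1-t}t},\qquad V=\frac{Z_n\xi^{n+1}}t .
$$
Then $V=Z_n(1+\alpha\zeta)$ and $Z_{n+1}=Z_n(1-\zeta/\alpha)$. The vector $V$ is $\mathcal F_{n+1}$-measurable. Given $\mathcal G$, the coordinates of $\zeta$ are independent and centered. Hence
$$
\mathbb E_nZ_n^{\otimes k}\equiv\mathbb E_n\big[Z_{n+1}\otimes V^{\otimes(k-1)}\big]=\mathbb E_n\big[b_{n+1}\otimes V^{\otimes(k-1)}\big]. \tag{4.4}
$$

Let $u$ be good and $\mathcal F_{n+1}$-measurable. Let $\hat u_j$ be the tensor $\mathbb E[u\otimes(Z_n\zeta)^{\otimes j}\mid\mathcal G]$, with its entries set to zero unless the last $j$ indices are distinct. Put $D_ju=\mathbb E[\hat u_j\mid\mathcal F_{n+1}]$. The monomials $\zeta_S$ are orthonormal given $\mathcal G$, so Bessel's inequality gives
$$\|\hat u_j\|_F^2\le j!\,(2K)^{2j}\,\mathbb E[\|u\|_F^2\mid\mathcal G].$$
The entries of $\hat u_j$ are bounded by $(2K)^jC_s$. Thus $D_ju$ is good.

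Conditioning twice on $\mathcal G$ and then on $\mathcal F_{n+1}$, we find
$$
\mathbb E_n\big[u\otimes(Z_n\zeta)^{\otimes j}\otimes Z_n^{\otimes l}\big]\equiv\mathbb E_n\big[\hat u_j\otimes Z_n^{\otimes l}\big]\equiv\mathbb E_n\big[\hat u_j\otimes V^{\otimes l}\big]=\mathbb E_n\big[D_ju\otimes V^{\otimes l}\big].
$$
Expanding $V^{\otimes l}$ and $Z_{n+1}^{\otimes l}$ by the binomial theorem now gives
$$
\mathbb E_n[u\otimes V^{\otimes l}]\equiv\mathbb E_n[u\otimes Z_{n+1}^{\otimes l}]+\sum_{j=1}^l\binom lj\big(\alpha^j-(-\alpha)^{-j}\big)\,\mathbb E_n\big[D_ju\otimes V^{\otimes(l-j)}\big].
$$
Apply this identity repeatedly to the right side of (4.4) until no factor $V$ remains, and collect terms by order. This proves (4.3).

For (4.1) we may assume that $h$ is homogeneous of order $k$. Write $h(w)=\langle\mathbf T,w^{\otimes k}\rangle$, with $\mathbf T$ symmetric and zero on the diagonals. Then $\|\mathbf T\|_F\le\|h\|$. The sum of $|\mathbf T|$ with one index fixed is at most $\Delta(h)$, and with two indices fixed it is at most $\delta(h)$.

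Use (4.3) for $n=0,1,\dots$ in turn. This is legitimate because the factors already produced are $\mathcal F_n$-measurable. It expresses $\mathbb Eh(W)$ as a sum of at most $2^k$ terms $\mathbb E\langle\mathbf T,u^1\otimes\dots\otimes u^r\rangle$ with good factors. There are three cases.

- If $r=1$, the term is at most $C_s\|h\|\sqrt{\Lambda(s)}$ in absolute value.
- If $r=k\ge2$, the factors are $b_1,\dots,b_k$. By Cauchy–Schwarz, the term is bounded by $(2K)^{k-2}\Delta(h)\,\mathbb E\|b_1\|\|b_2\|\le C\Delta(h)\Lambda(s)$.
- Otherwise there is a factor $u$ of order at least two and a second factor $u'$. Bound the remaining factors entrywise and use
$$\sum|\mathbf T||u||u'|\le\Big(\sum|\mathbf T|u^2\Big)^{1/2}\Big(\sum|\mathbf T|u'^2\Big)^{1/2}\le\sqrt{\delta(h)\Delta(h)}\,\|u\|_F\|u'\|_F .$$

This proves (4.1). For $h=q_M$ the third case does not occur, and in the second we may use $\|\mathbf T\|\le\|M\|$. This proves (4.2). $\square$

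### 4.2. Removing the Magnetization

For a probability measure $\nu$ on the cube, let $\Lambda_\nu$ be the function $\Lambda$ for the vector $Y$ under $\nu$. The next lemma does not use stability. Its constants depend only on $p$, $K$ and a bound on $\Delta(g)$, and also on $L$ where indicated.

**Lemma 4.2.** *Let $D=\mathrm{KL}(\nu\|\pi)$. Then $\Lambda_\nu(1/2)\le CD$. Moreover, for every integer $L\ge3$ there are a random vector $a$ and a random probability measure $\nu'$ such that, with $\eta=C/L+C_L\sqrt{\delta(g)}$,*

- (a) $\mathbb E I_z(a)+\mathbb E\,\mathrm{KL}(\nu'\|\pi)\le D$;
- (b) $\big|\mathbb E_\nu g-\mathbb Eg(a)-\mathbb E[\mathbb E_{\nu'}g]\big|\le\eta(D+\sigma^2)$;
- (c) $\big|\mathbb E[\mathbb E_{\nu'}g]\big|\le\eta D+C_L\sigma\sqrt D$;
- (d) $\Lambda_\nu(L^{-2})\le C\,\mathbb EI_z(a)$.

*Proof.* Let $X\sim\nu$, reveal a random set $R$ of rate $s\le1/2$, and write $\omega=(R,X_R)$ and $U=R^c$. Let $\nu^\omega$ be the conditional law of $X_U$, and let $\pi^\omega$ be the product of its marginals. Put $a_i=\mathbb E[Y_i\mid\omega]$ for $i\in U$ and $a_i=0$ for $i\in R$. The chain rule gives
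$$
D\ge\mathbb E\,\mathrm{KL}(\nu^\omega\|\pi_U)=\mathbb E\,\mathrm{KL}(\nu^\omega\|\pi^\omega)+\mathbb EI_z(a). \tag{4.5}
$$
Also $\mathbb E\|a\|^2=(1-s)\Lambda_\nu(s)$. By (3.2),
$$
\Lambda_\nu(s)\le C\,\mathbb EI_z(a)\le CD. \tag{4.6}
$$
This proves the first assertion.

*Choice of $s$.* Let $t=L^{-2}$ and $s_l=1-(1-t)^l$, so that $s_{L+1}\le1/2$. By (4.6), some $l\in\{1,\dots,L\}$ satisfies $\Lambda_\nu(s_{l+1})-\Lambda_\nu(s_l)\le CD/L$. Take $s=s_l\in[t,1/L]$. Then (d) follows from (4.6) and monotonicity.

Put $W=(Y-a)\mathbf 1_U$, and let $\Lambda^\omega$ be the function $\Lambda$ for the conditional law of $W$ given $\omega$. The union of $R$ with an independent set of rate $t$ has rate $s_{l+1}$. Orthogonality of martingale increments therefore gives
$$
\mathbb E\Lambda^\omega(t)=(1-s_l)\big(\Lambda_\nu(s_{l+1})-\Lambda_\nu(s_l)\big)\le CD/L. \tag{4.7}
$$

*Construction of $\nu'$.* Let $\rho_i=1/(1+K|a_i|)$. Given $\omega$, modify the coordinates independently. For $i\in R$, resample the spin from $\pi$. For $i\in U$, keep the spin with probability $\rho_i$. Otherwise replace it by an independent spin for which $Y_i$ has mean $-\operatorname{sgn}(a_i)/K$. Let $Y'$ be the resulting standardized vector, and let $\nu'$ be the conditional law of the new configuration given $\omega$.

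The choice of $\rho_i$ gives $\mathbb E[Y_i'\mid X,R]=\rho_iW_i$. In particular the modification maps $\pi^\omega$ to $\pi$. By the data processing inequality, $\mathrm{KL}(\nu'\|\pi)\le\mathrm{KL}(\nu^\omega\|\pi^\omega)$, so (4.5) gives (a).

By multilinearity, $\mathbb E_{\nu'}g=\mathbb E[g(\rho W)\mid\omega]$. Apply Proposition 4.1 conditionally on $\omega$, with rate $t$ and bound $2K$, to $w\mapsto g(\rho w)$. Averaging and using (4.7) gives (c).

*Proof of (b).* Consider
$$h^\omega(w)=g(a+w)-g(a)-\nabla g(a)\cdot w-g(\rho w).$$
This polynomial has only terms of order at least two, and its coefficients satisfy
$$|h^\omega_S|\le C\sum_{T\supseteq S}|g_T|\sum_{j\in T}|a_j| .$$
Hence $\Delta(h^\omega)\le C$ and $\delta(h^\omega)\le C\delta(g)$. Since $\sum_{T\supseteq S}|g_T|\le\delta(g)$ for $|S|\ge2$, Cauchy–Schwarz also gives $\|h^\omega\|^2\le C\delta(g)\|a\|^2$. Proposition 4.1, (4.6) and (4.7) now yield
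$$|\mathbb Eh^\omega(W)|\le\big(C/L+C_L\sqrt{\delta(g)}\big)D .$$
Since $\mathbb E[W\mid\omega]=0$ and $a+W=Y\mathbf 1_U$, the left side equals $|\mathbb Eg(Y\mathbf 1_U)-\mathbb Eg(a)-\mathbb E[\mathbb E_{\nu'}g]|$.

Finally, $\mathbb Eg(Y\mathbf 1_U)=\sum_k(1-s)^k\,\mathbb E_\nu g_k$. Proposition 4.1 with rate $1/2$ gives $|\mathbb E_\nu g_k|\le C(D+\sigma^2)$. As $s\le1/L$, replacing $\mathbb Eg(Y\mathbf 1_U)$ by $\mathbb E_\nu g$ costs at most $C(D+\sigma^2)/L$. This proves (b). $\square$

### 4.3. Completing the Proof

Let $\nu$ be arbitrary, and put $\kappa=\mathrm{KL}(\nu\|P)$. Then
$$\mathbb E_\nu g=G+D-\kappa,$$
and $G\ge0$ by Jensen's inequality. Stability (3.3) and Lemma 4.2(a)–(c) give
$$
G+D-\kappa\le(1-c_0+2\eta)D+\eta\sigma^2+C_L\sigma\sqrt D. \tag{4.8}
$$
Fix $L$ so that $2\eta\le c_0/2$ far enough along the sequence. Then (4.8) implies
$$
\Lambda_\nu(1/2)\le CD\le C(\sigma^2+\kappa). \tag{4.9}
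$$
For $\nu=P$, (4.9) and Proposition 4.1 prove parts (1) and (3).

For part (2), fix $\varepsilon\in(0,1)$ and choose a new $L$ so that eventually $\eta\le\varepsilon$. In place of (c), use the Gibbs variational inequality $\mathbb E_{\nu'}g\le G+\mathrm{KL}(\nu'\|\pi)$. Together with (a), (b) and (3.3), it gives
$$
G+D-\kappa\le(1-c_0)\,\mathbb EI_z(a)+G+D-\mathbb EI_z(a)+\varepsilon(D+\sigma^2).
$$
The unknown quantity $G+D$ cancels, leaving $c_0\mathbb EI_z(a)\le\kappa+\varepsilon(D+\sigma^2)$. By (d) and (4.9),
$$\Lambda_\nu(L^{-2})\le C(\varepsilon\sigma^2+\kappa),$$
with $C$ independent of $\varepsilon$.

Let $h$ be negligible. Apply (4.1) with $s=L^{-2}$, and use $C_s\|h\|\sqrt\Lambda\le\Lambda+C_s^2\|h\|^2$. Far enough along the sequence, we obtain
$$|\mathbb E_\nu h|\le C(\varepsilon\sigma^2+\kappa)\quad\text{for all }\nu,$$
again with $C$ independent of $\varepsilon$. Taking $\nu=P$ gives $\mathbb E_Ph=o(\sigma^2)$.

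Next take $\nu=P(\,\cdot\mid E)$, so that $\kappa=\log(1/P(E))$. Since $x\log(1/x)\le1$, we get $|\mathbb E_Ph\mathbf 1_E|\le C(\varepsilon\sigma^2+1)$. The events $\{h>0\}$ and $\{h<0\}$ give the bound on $\mathbb E_P|h|$. $\square$

We will also need the first-order approximation without stability.

**Corollary 4.3.** *If $f$ has bounded order, $\Delta(f)=O(1)$ and $\delta(f)=o(1)$, then $\log\mathbb E_0e^f=\Phi(f)+o(N)$.*

*Proof.* Center at any maximizer $z$. Then (3.1) and (4.8) hold with $c_0=0$. Take $\nu=P$. We have $D=O(N)$ and $\sigma^2\le N\Delta(g)\delta(g)=o(N)$. Hence $0\le G\le CN/L+o(N)$ for every $L$. $\square$

## 5. Proof of Theorem 2.3

*Proof of (1).* Choose $\beta<\beta'<\beta^*$. For large $N$,
$$
\beta H_N(x)-I(x)\le-(1-\beta/\beta')I(x)\le-\tfrac12(1-\beta/\beta')\|x\|^2. \tag{5.1}
$$
So $z=0$ is a stable maximizer. Since $p\ge3$, we have $A=0$ and $g=\beta H_N$. Theorem 2.2 gives the formula for $F_N$.

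If $0\le\beta_1<\beta_2<\beta^*$, then
$$\mathrm{KL}(\mathbb P_{\beta_1}\|\mathbb P_{\beta_2})=F_N(\beta_2)-F_N(\beta_1)-(\beta_2-\beta_1)F_N'(\beta_1)\le F_N(\beta_2).$$
This is bounded along any subsequence on which $\sigma_N$ is bounded. An estimator consistent at both points would give events whose probabilities tend to $1$ under $\mathbb P_{\beta_1}$ and to $0$ under $\mathbb P_{\beta_2}$. That would force the divergence to infinity. $\square$

Before proving (2), we fix notation that is also used in Section 6. Let $\varphi_i=\partial_iH_N(X)$. These local fields are uniformly bounded, and $\sum_iX_i\varphi_i=pH_N$. The MPL estimate is the smallest nonnegative zero of
$$\Psi(b)=\sum_i\varphi_i\big(X_i-\tanh(b\varphi_i)\big),$$
or $+\infty$ if there is none. Write
$$\Psi=\Psi(\beta),\qquad Q=\sum_i\varphi_i^2,\qquad\chi_i=\operatorname{sech}^2(\beta\varphi_i),\qquad\psi(t)=t\tanh(\beta t).$$
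Then $\Psi=pH_N-\sum_j\psi(\varphi_j)$. Conditioning on all spins but one shows that, for every function $u$ on the cube,
$$
\mathbb E_\beta[\Psi u]=\mathbb E_\beta\sum_i\varphi_i\chi_i\,\partial_iu. \tag{5.2}
$$

Let $X^{(i)}$ be $X$ with spin $i$ flipped. The ratio $\mathbb P_\beta(X^{(i)})/\mathbb P_\beta(X)$ is bounded above and away from zero. Let $d_{ij}=\sum_{S\supseteq\{i,j\}}|(H_N)_S|$ for $i\ne j$, and $d_{ii}=0$. If a function $\vartheta$ satisfies $|\vartheta'(t)|\le C|t|^r$ on an interval containing the range of the fields, then
$$
\Big|\partial_i\sum_j\vartheta(\varphi_j)\Big|\le C\sum_jd_{ij}\big(|\varphi_j(X)|^r+|\varphi_j(X^{(i)})|^r\big). \tag{5.3}
$$
The row sums of $(d_{ij})$ are bounded, so
$$
\mathbb E_\beta\sum_i\Big(\partial_i\sum_j\vartheta(\varphi_j)\Big)^2\le C\,\mathbb E_\beta\sum_j|\varphi_j|^{2r}. \tag{5.4}
$$

*Proof of (2).* Choose $\beta^*<\beta'<\beta$. For large $N$ there is $x$ with $\beta'H_N(x)>I(x)\ge\|x\|^2/2$. Since $p\ge3$, Cauchy–Schwarz gives
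$$|H_N(x)|\le\sum|J_{i_1\dots i_p}||x_{i_1}||x_{i_2}x_{i_3}|\le\sqrt{\Delta(H_N)\delta_N}\,\|x\|^3.$$
Thus $\|x\|^2=\Omega(1/\delta_N)$, and
$$F_N(\beta)\ge\beta H_N(x)-I(x)\ge(\beta/\beta'-1)I(x)=\Omega(1/\delta_N).$$

Let $B_i=|\varphi_i|+\sum_jd_{ij}|\varphi_j|$, so that $\sum_iB_i^2\le CQ$. By (5.3),
$$|\partial_i\Psi|+|\partial_iQ|\le C\big(B_i(X)+B_i(X^{(i)})\big)\le C .$$
Put $u=\Psi/(1+Q)$. A flip changes both $1+Q$ and $1+|u|$ by bounded factors. Hence $|\partial_iu|$ is at most a constant times the sum of the values of $B_i(1+|u|)/(1+Q)$ at $X$ and $X^{(i)}$. By (5.2),
$$
\mathbb E_\beta\frac{\Psi^2}{1+Q}\le C(1+\mathbb E_\beta|u|)\le C+C\Big(\mathbb E_\beta\frac{\Psi^2}{1+Q}\Big)^{1/2}.
$$
Therefore $\Psi=O_P(\sqrt{1+Q})$.

The formula for the density gives $\mathbb P_\beta(H_N\le F_N(\beta)/(2\beta))\le e^{-F_N(\beta)/2}\to0$. Since $pH_N\le\Psi+\beta Q$, it follows that $Q\ge c_1F_N(\beta)$ with probability tending to one, for some $c_1>0$. Finally, $\Psi'(b)\le-c_2Q$ on $[0,\beta+1]$ for some $c_2>0$. Hence $\hat\beta_N-\beta=O_P(F_N(\beta)^{-1/2})$. $\square$

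## 6. Proofs from Section 2.3

Both theorems follow from one criterion. Put
$$K_N=\sum_i\varphi_i^2\chi_i,\qquad V_N=\sum_i\varphi_i\chi_i\,\partial_i\Psi .$$

**Lemma 6.1.** *Let $0<\beta_1<\beta_2$ and $n=n_N\to\infty$. Let $k$ and $v$ be positive continuous functions on $[\beta_1,\beta_2]$, and put $\iota=k^2/v$. Suppose that $K_N/n\to k(\beta)$ and $V_N/n\to v(\beta)$ in $L^1(\mathbb P_\beta)$, uniformly in $\beta$, and that*
$$
\frac{F_N'(\beta_2)-F_N'(\beta_1)}n\to\int_{\beta_1}^{\beta_2}\iota(b)\,db. \tag{6.1}
$$
*Then the uniform central limit theorem and (2.4) hold on $[\beta_1,\beta_2]$, with $\mathcal I_N=n\iota$.*

*Proof.* By (5.4) and $Q\le CK_N$, we have $\mathbb E_\beta\sum_i(\partial_i\Psi)^2=O(n)$. Let $T=\Psi/\sqrt{nv(\beta)}$, and let $u$ be bounded with bounded first and second derivatives. By (5.2) and Taylor's formula,
$$
\mathbb E_\beta[Tu(T)]=\mathbb E_\beta\Big[\frac{V_N}{nv(\beta)}u'(T)\Big]+O(n^{-1/2})=\mathbb E_\beta u'(T)+o(1).
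$$
Stein's characterization gives $T\to N(0,1)$, uniformly in $\beta$. The fields are bounded, so $-\Psi'(b)=K_N(1+O(|b-\beta|))$ near $\beta$. Hence $\hat\beta_N-\beta=(1+o_P(1))\Psi/K_N$, which proves the central limit theorem.

By (5.2), $\mathbb E_\beta\Psi=0$, $\mathbb E_\beta\Psi^2=\mathbb E_\beta V_N$ and $\operatorname{Cov}_\beta(\Psi,H_N)=\mathbb E_\beta K_N$. Cauchy–Schwarz gives, uniformly,
$$F_N''(\beta)=\operatorname{Var}_\beta H_N\ge(1-o(1))\,n\iota(\beta).$$
Together with (6.1), this implies $\varepsilon_N:=\int_{\beta_1}^{\beta_2}|F_N''/n-\iota|\to0$.

Choose $M_N\to\infty$ with $M_N\varepsilon_N\to0$ and $M_N/\sqrt n\to0$. By averaging, there is $b_N$ in the middle half of the interval such that
$$\sqrt n\int_{|b-b_N|\le M_N/\sqrt n}|F_N''(b)/n-\iota(b)|\,db\to0 .$$
With $r_N=\sqrt{n\iota(b_N)}$, it follows that for every real $h$,
$$F_N(b_N+h/r_N)-F_N(b_N)-hF_N'(b_N)/r_N\to h^2/2 .$$
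So the moment generating function of $Z_N=(H_N-F_N'(b_N))/r_N$ under $\mathbb P_{b_N}$ converges to that of $N(0,1)$. Moreover, the log-likelihood ratio of $b_N+h/r_N$ to $b_N$ is $hZ_N-h^2/2+o(1)$.

The local asymptotic minimax theorem [26, Theorem 3.11.5] says that for such experiments and any estimators $T_N$,
$$\sup_{\mathcal H\text{ finite}}\liminf_N\max_{h\in\mathcal H}\mathbb E_{b_N+h/r_N}\,w\big(r_N(T_N-b_N)-h\big)\ge\mathbb Ew(Z).$$
Since $\iota$ is uniformly continuous and bounded away from zero, this implies (2.4). $\square$

### 6.1. Proof of Theorem 2.5

Fix $[\beta_1,\beta_2]\subset(0,\beta^*)$. By (5.1), Lemmas 3.1 and 3.2 apply with $z=0$ and $g=\beta H_N$, along any sequence of parameters in this interval.

Since $Q=\Gamma(H_N,H_N)$ and $p\ge3$, the polynomial $Q-p\sigma_N^2$ is negligible. Its homogeneous parts have even order. Applying Lemma 3.2(2) to each of them shows that $\Gamma(H_N,Q)$ is a negligible polynomial plus a constant $O(\|H_N\|\|Q\|)=o(\sigma_N^2)$. As $\sigma_N\to\infty$, Lemmas 3.1 and 3.2(3) give
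$$
\mathbb E_\beta|Q-p\sigma_N^2|+\mathbb E_\beta|\Gamma(H_N,Q)|+\mathbb E_\beta\sum_i\varphi_i^4=o(\sigma_N^2). \tag{6.2}
$$
Since $\chi_i=1+O(\varphi_i^2)$, we obtain $K_N/\sigma_N^2\to p$ in $L^1$.

Write $\partial_i\Psi=p\varphi_i-\beta\partial_iQ+r_i$. Apply (5.4) to $\vartheta(t)=\beta t^2-\psi(t)$ with exponent $2$. By (6.2), this gives $\mathbb E_\beta\sum_ir_i^2=o(\sigma_N^2)$. Since $\partial_i\Psi$ is bounded,
$$
V_N=pQ-\beta\,\Gamma(H_N,Q)+\sum_i\varphi_ir_i+O\Big(\sum_i|\varphi_i|^3\Big).
$$
By (6.2) and Cauchy–Schwarz, $V_N/\sigma_N^2\to p^2$ in $L^1$. Thus $\iota=1$.

By Theorem 2.3 and convexity, $F_N'(\beta)/\sigma_N^2\to\beta$ on $(0,\beta^*)$. This gives (6.1), and Lemma 6.1 completes the proof. $\square$

### 6.2. Proof of Theorem 2.6

Condition (2.3) holds, and $\sigma_N^2=pN/d$. By regularity,
$$
\beta H_N(x)-I(x)=\sum_i\ell_\beta(|x_i|)-\frac{\beta p}d\sum_e\Big(\frac1p\sum_{i\in e}|x_i|^p-x_e\Big). \tag{6.3}
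$$
Each bracket is nonnegative by AM–GM, and all of them vanish at nonnegative constant vectors. Hence $\Phi(\beta H_N)=N\max_{[0,1]}\ell_\beta$ and $\beta_N^*=\beta^*_{\mathrm{CW}}(p)$. Part (1) now follows from Theorems 2.3 and 2.5.

Let $\beta>\beta^*_{\mathrm{CW}}(p)$. The positive critical points of $\ell_\beta$ solve $t^{1-p}\operatorname{artanh}t=p\beta$. The left side is strictly convex in $\log t$, as its power series shows. Since $\max\ell_\beta>0$, the maximizer $m$ is the larger of two simple roots. So $m$ is unique, $\ell_\beta''(m)<0$, and $m$ is smooth in $\beta$. With $\lambda=pm^{p-1}$, we have $\tanh(\beta\lambda)=m$ and
$$\frac{d^2}{d\beta^2}\,\ell_\beta(m(\beta))=\frac{\lambda^2}{-\ell_\beta''(m)}=:\iota(\beta).$$
Corollary 4.3 and convexity give (6.1) with $n=N$.

It remains to find the limits of $K_N/N$ and $V_N/N$. The argument below applies along any convergent sequence of parameters in a compact subinterval, which gives uniformity.

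Call a sequence $x$ *nearly optimal* if $\beta H_N(x)-I(x)=\Phi(\beta H_N)-o(N)$. By (6.3), such a sequence has $|x_i|=m+o(1)$ for all but $o(N)$ vertices, and $x_e=m^p+o(1)$ for all but $o(Nd)$ edges. Hence $H_N(x)=Nm^p+o(N)$, and $\partial_iH_N(x)=(\lambda/m)x_i+o(1)$ for all but $o(N)$ vertices.

Consider the two statistics
$$
h_1=\sum_i(\varphi_i^2-\lambda^2)^2,\qquad h_2=\tfrac12\Gamma(H_N,Q)=\sum_{i\ne j}\varphi_i\,\partial_{ij}H_N\,\varphi_j+O(N\delta_N).
$$
Both are weak by Lemma 3.2(1). Their multilinear extensions at $x$ are their expectations under the product measure with mean $x$. Under that measure each $\varphi_i$ has variance $O(\delta_N)$. Using $\sum_{i\ne j}x_ix_j\partial_{ij}H_N(x)=p(p-1)H_N(x)$, we find for every nearly optimal sequence that
$$
h_1/N\to0,\qquad h_2/N\to\lambda^2p(p-1)m^{p-2}. \tag{6.4}
$$

These limits also hold in $\mathbb P_\beta$-probability. To see this, let $h$ be either statistic minus $N$ times its limit, so that $|h|\le CN$. A maximizer of $\beta H_N\pm th-I$ is within $O(tN)$ of optimal for $\beta H_N-I$. Given $\varepsilon>0$, it therefore satisfies $|h|\le\varepsilon N$ when $t>0$ is small and $N$ is large. Corollary 4.3 then gives $\log\mathbb E_\beta e^{\pm th}\le t\varepsilon N+o(N)$. By Markov's inequality, $\mathbb P_\beta(|h|>2\varepsilon N)\to0$.

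Thus, with probability tending to one, all but $o(N)$ vertices satisfy $|\varphi_i|=\lambda+o(1)$. At these vertices $\chi_i=1-m^2+o(1)$ and $\psi'(\varphi_i)=\varphi_i\psi'(\lambda)/\lambda+o(1)$. Taylor's formula gives
$$\partial_i\Psi=p\varphi_i-\sum_{j\ne i}\partial_{ij}H_N\,\psi'(\varphi_j)+O(\delta_N).$$
Since $\psi'(\lambda)=m+\beta\lambda(1-m^2)$, the limits (6.4) yield $K_N/N\to(1-m^2)\lambda^2$ and
$$
\frac{V_N}N\to(1-m^2)\lambda^2\Big(p-\frac{(p-1)\psi'(\lambda)}m\Big)=(1-m^2)^2\lambda^2\big(-\ell_\beta''(m)\big).
$$
Both $K_N/N$ and $V_N/N$ are bounded, so the convergence holds in $L^1$. The ratio $k^2/v$ equals $\iota(\beta)$, and Lemma 6.1 proves part (2). $\square$

## References

1. R. Adamczak and R. Latała, Tail and moment estimates for chaoses generated by symmetric random variables with logarithmically concave tails, *Ann. Inst. H. Poincaré Probab. Statist.* 48, 2012.
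2. I. Aden-Ali, On the injective norm of sums of random tensors and the moments of Gaussian chaoses, arXiv:2503.10580, 2025.
3. F. Augeri, A transportation approach to the mean-field approximation, *Probab. Theory Related Fields* 180, 2021.
4. A. Basak and Sumit Mukherjee, Universality of the mean-field for the Potts model, *Probab. Theory Related Fields* 168, 2017.
5. J. Besag, Statistical analysis of non-lattice data, *The Statistician* 24, 1975.
6. B. B. Bhattacharya and Sumit Mukherjee, Inference in Ising models, *Bernoulli* 24, 2018.
7. R. Brout, Statistical mechanical theory of ferromagnetism. High density behavior, *Phys. Rev.* 118, 1960.
8. S. Chatterjee, Estimation in spin glasses: A first step, *Ann. Statist.* 35, 2007.
9. S. Chatterjee and A. Dembo, Nonlinear large deviations, *Adv. Math.* 299, 2016.
10. S. Chatterjee and P. Diaconis, Estimating and understanding exponential random graph models, *Ann. Statist.* 41, 2013.
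11. F. Comets and M. Janžura, A central limit theorem for conditionally centred random fields with an application to Markov fields, *J. Appl. Probab.* 35, 1998.
12. Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros, Learning Ising models from one or multiple samples, *STOC*, 2021.
13. N. Deb, Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields, arXiv:2510.04972, 2025.
14. N. Deb and Sumit Mukherjee, Fluctuations in mean-field Ising models, *Ann. Appl. Probab.* 33, 2023.
15. R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, *Geom. Funct. Anal.* 28, 2018.
16. V. Jain, F. Koehler and A. Risteski, Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective, *STOC*, 2019.
17. G. Kozma and W. Samotij, Lower tails via relative entropy, *Ann. Probab.* 51, 2023.
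18. D. Lacker, Sumit Mukherjee and L. C. Yeung, Mean field approximations via log-concavity, arXiv:2206.01260, 2022.
19. R. Meller, Moment estimates for chaoses with regular moment growth, arXiv:2610.05829, 2026.
20. A. Montanari, Estimating random variables from random sparse observations, *European Trans. Telecommun.* 19, 2008.
21. Somabha Mukherjee, S. Bhowal, A. Chatterjee and B. B. Bhattacharya, Ising models on inhomogeneous random graphs: inference, local asymptotic minimaxity, and limit of experiments, arXiv:2606.07065, 2026.
22. Sumit Mukherjee, A. Sen and Q. Wu, Joint parameters estimation in cubic tensor model, arXiv:2607.29619, 2026.
23. Somabha Mukherjee, J. Son and B. B. Bhattacharya, Estimation in tensor Ising models, arXiv:2008.12882, 2020.
24. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
25. P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *SODA*, 2012.
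26. A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
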